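\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}

\title{Approximate Classical Sufficiency in Quantum Statistical Experiments:\\ A Sharp Factorization Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

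\begin{document}
\maketitle

\begin{abstract}
A measurement is quantum-to-classically sufficient if its outcome can be post-processed to simulate any other admissible measurement on a given model. Lahiry characterized the sufficiency of a block-label measurement by a factorization of the states, assuming finite dimension and an identifiability condition. We prove a quantitative factorization theorem for arbitrary measurements and arbitrary models on a separable Hilbert space. If a measurement simulates every other measurement with error $\eps$, then all states of the model can be prepared from its outcome, by one parameter-free rule, with error at most $5\sqrt{\eps(2+\log\kappa)}$. Here $\kappa$ is an effective number of outcomes. It is at most the number of outcomes, the number of parameters and the dimension. At $\eps=0$ the factorization is exact, even when $\kappa$ is infinite.

The bound is sharp. For all $\eps\in(0,1]$ and $k\ge2$, the worst factorization error among models with $\kappa\le k$ is of order $\min\{1,\sqrt{\eps\log k}\}$, and this order is attained by block-label measurements in finite-dimensional invariant models. Consequently, a sequence of quantum experiments can have asymptotically sufficient measurements while staying a fixed Le Cam distance away from every classical experiment.
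\end{abstract}

\tableofcontents

\section{Introduction}

A statistician who is handed a quantum system has no data until a measurement has been chosen. For a model $\cQ=\{\rho_\theta:\theta\in\Theta\}$, each positive operator-valued measure (POVM) $M$ gives its own classical experiment $\cE_M=\{P^M_\theta:\theta\in\Theta\}$. Building on the comparison theory of Blackwell and Le Cam \cite{Blackwell,LeCam64}, Lahiry \cite{Lahiry} calls $M$ \emph{quantum-to-classically sufficient} if $\cE_N$ is a randomization of $\cE_M$ for every admissible POVM $N$. Such a measurement can be made before the decision problem is known.

The structural result of \cite{Lahiry} is a factorization theorem. Let a compact group act on the model, let the admissible POVMs be the invariant ones, and let $M^\star$ measure the label of a finite central block decomposition. Then $M^\star$ is sufficient if the group-averaged states have the form
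\begin{equation}\label{eq:block}
 \bar\rho_\theta=\bigoplus_z p_\theta(z)\,\tau_z
\end{equation}
with $\tau_z$ free of $\theta$. The converse is proved when the Hilbert space is finite dimensional and the vectors $p_\theta$ span the whole space of functions of $z$ \cite[Theorems 4.1 and 4.4, Corollary 4.5]{Lahiry}. Section 7 of that paper proposes an approximate theory based on a deficiency $\Delta(M)$, asks for nonexistence criteria, and raises the relation between asymptotic sufficiency and asymptotic equivalence.

We determine what becomes of the factorization theorem when sufficiency is only approximate. The difficulty is an exchange of quantifiers. Approximate sufficiency provides a separate Markov kernel for each $N$, with no relation between different kernels. A factorization requires all of them to come from one family of states, as $K_N(z,\cdot)=\Tr[\tau_zN(\cdot)]$. In \cite{Lahiry} identifiability makes the kernels unique, and uniqueness makes them linear in $N$. Approximating kernels are not unique, so another argument is needed.

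\subsection{Main contributions}

Let $\Gamma(M)$ be the smallest uniform trace-distance error in a factorization $\rho_\theta\approx\int\tau_z\,P_\theta^M(dz)$. Our first contribution, Theorem~\ref{thm:main}, is the second inequality in
\begin{equation}\label{eq:intro}
 \Delta(M)\le\Gamma(M)\le5\sqrt{\Delta(M)\,\{2+\log\kappa(M)\}} .
\end{equation}
The number $\kappa(M)$ is one plus the $\chi^2$-capacity of the classical experiment $\cE_M$. There is no assumption on the states, the parameter set or the measurement. For a block-label measurement, $\kappa$ is at most the number of blocks, the blocks may be infinite dimensional, and $\tau_z$ can be taken inside the $z$th block (Theorem~\ref{thm:invariant}). The case $\Delta=0$ is the characterization of \cite{Lahiry} with both of its assumptions removed.

Our second contribution, Theorem~\ref{thm:sharp}, is that \eqref{eq:intro} is optimal in both variables at once. For all $\eps\in(0,1]$ and $k\ge2$,
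\[
 \sup\{\Gamma(M):\ \Delta(M)\le\eps,\ \kappa(M)\le k\}\asymp\min\{1,\sqrt{\eps\log k}\},
\]
with constants $1/40$ and $10$. In the extremal models the lower bound on $\Gamma$ holds for every measurement. This gives the exact rate condition under which asymptotic sufficiency forces asymptotic equivalence to a classical experiment (Corollary~\ref{cor:asymptotic}). In terms of the dimension $d$ alone, the condition $\Delta=o(1/\log d)$ is enough, and it is optimal up to a factor $(\log\log d)^2$ (Theorem~\ref{thm:dimension}).

We also give a dimension-free nonexistence criterion. Every measurement satisfies $\Delta(M)\ge\|[\rho_\theta,\rho_{\theta'}]\|_1^2/192$ for all $\theta,\theta'$ (Theorem~\ref{thm:commutator}).

\subsection{Relation to existing notions and literature}

Quantum experiments can be compared through classical decision problems or through channels \cite{Buscemi,Matsumoto10,JencovaBinary}, and in general the two comparisons differ \cite{Matsumoto14}. Here one experiment is obtained from the other by a measurement, and in that situation the exact comparisons agree. Indeed, Jen\v{c}ov\'a \cite[Theorem 4]{JencovaTesting} showed that a channel preserving all optimal testing errors for two states is sufficient for them in the sense of Petz. Channels with commutative range were treated earlier in \cite{JencovaRev}, and van Luijk and Wilming \cite{vLW} recently treated positive maps. Our exact statement, Corollary~\ref{cor:exact}, can also be derived from \cite{JencovaTesting} and the theory of sufficient channels \cite{JencovaPetz}. We claim novelty for the quantitative results.

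The closest quantitative result is \cite[Theorem 5]{JencovaTesting}. If a channel decreases $\|\rho-s\sigma\|_1$ by at most $\eps$ for all $s\ge0$, then the pair can be recovered with trace-norm error $\sqrt{2\eps D_\Omega(\rho\|\sigma)}$, where $D_\Omega$ is Hilbert's projective distance. This distance is unbounded already for qubits, and is infinite when the supports differ. Moreover, a deficiency bound controls the decrease only up to a multiple of $1+s$ \cite[Remark 3]{JencovaTesting}. When $k$ states are compared with their average, $s$ ranges up to $k$, so a direct application loses a power of $k$. The bound \eqref{eq:intro} involves no spectral quantity, is logarithmic in the size of the model, and covers infinite models. Approximate recovery has also been obtained from different hypotheses, namely near-preservation of relative entropy \cite{Wilde,JRSWW,GaoWilde,FHSW} or of quantum $\chi^2$-divergences \cite{GLMR}.

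Two tools in the upper bound come from this literature. The identity in Lemma~\ref{lem:hessian} is the second-order form of Frenkel's integral formula \cite{Frenkel,HT}, and we verify it by the eigenvalue count used in \cite{YG,Elementary}. Lemma~\ref{lem:conditional} is an outcome-by-outcome version of the rotated Petz recovery bound, proved by the interpolation method of \cite{Wilde,JRSWW,FHSW}; closely related vectors appear in \cite{GaoWilde}. The additional idea is to take as reference state a random Poisson mixture of the model, with weights spread over $O(1+\log\kappa)$ scales. The lower bound uses anticommuting observables \cite{WW}, the bounded Riesz products of harmonic analysis \cite{Blei}, and Le Cam's theme of the value of one additional observation \cite{LeCam74}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} defines the quantities in \eqref{eq:intro}. Section~\ref{sec:factor} states the factorization theorem, and Section~\ref{sec:symmetry} applies it to invariant models. Section~\ref{sec:sharp} treats sharpness and asymptotic sufficiency, and Section~\ref{sec:discussion} lists the remaining questions. The main theorems are proved in Appendix~\ref{app:main} and the supporting lemmas in Appendix~\ref{app:lemmas}.

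\subsection{Notation}

Hilbert spaces are separable, outcome spaces are standard Borel, and logarithms are natural. The trace class is $\mathcal T_1(\cH)$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $X_+$ is the positive part of a self-adjoint $X$. For states and for probability measures we put
\[
 T(\rho,\sigma):=\tfrac12\|\rho-\sigma\|_1=\Tr(\rho-\sigma)_+,
 \qquad
 \|P-P'\|_{\TV}:=\sup_C|P(C)-P'(C)| .
\]
We use the conventions $0/0=0$ and $0\cdot\infty=0$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Experiments and deficiencies}

Let $\cQ=\{\rho_\theta:\theta\in\Theta\}$ be a family of density operators on $\cH$, indexed by any nonempty set. A POVM $M$ on $\sZ$ has outcome laws $P_\theta^M(C)=\Tr[\rho_\theta M(C)]$. Let $\mu$ be its outcome law in some faithful state. Then $\mu(C)=0$ implies $M(C)=0$, so the densities $p_\theta=dP_\theta^M/d\mu$ exist. When $\sZ$ is countable, $p_\theta(z)$ in a sum over $z$ denotes the probability of $z$.

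\begin{definition}[Deficiency and factorization error]
The post-processing deficiency \cite[Section 7]{Lahiry} and the factorization error of $M$ are
\[
 \Delta(M):=\sup_N\inf_K\sup_\theta\|KP_\theta^M-P_\theta^N\|_{\TV},
 \qquad
 \Gamma(M):=\inf_\tau\sup_\theta T\Bigl(\rho_\theta,\int\tau_z\,P^M_\theta(dz)\Bigr).
\]
Here $N$ ranges over all POVMs on $\cH$, $K$ over Markov kernels, and $\tau$ over measurable families of states on $\cH$.
\end{definition}

The Le Cam distance between $\cQ$ and a classical experiment $\{F_\theta\}$ is the larger of
\[
 \inf_N\sup_\theta\|P^N_\theta-F_\theta\|_{\TV}
 \qquad\text{and}\qquad
 \inf_\tau\sup_\theta T\Bigl(\rho_\theta,\int\tau_z\,F_\theta(dz)\Bigr).
\]
Thus $\Gamma(M)$ is the Le Cam distance between $\cQ$ and $\cE_M$. By the triangle inequality, $\cQ$ has distance at least $\frac12\inf_N\Gamma(N)$ from every classical experiment.

Our upper bounds use only two-outcome measurements, through the \emph{testing deficiency}
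\[
 \eps(M):=\sup_c\Bigl\{\Tr\Bigl(\sum_\theta c_\theta\rho_\theta\Bigr)_+-\int\Bigl(\sum_\theta c_\theta p_\theta\Bigr)_+d\mu\Bigr\},
\]
where $c$ ranges over finitely supported real vectors with $\sum_\theta|c_\theta|\le1$.

\subsection{The effective number of outcomes}

\begin{definition}[Effective number of outcomes]
For a finitely supported prior $\pi$, write $p_\pi=\sum_\theta\pi_\theta p_\theta$ and set
\[
 \kappa_\pi:=\sum_\theta\pi_\theta\int\frac{p_\theta^2}{p_\pi}\,d\mu,
 \qquad
 \kappa(M):=\sup_\pi\kappa_\pi .
\]
\end{definition}

The number $\kappa_\pi-1$ is the $\chi^2$-mutual information between the parameter and the outcome.

\begin{prop}\label{prop:kappa}
Let $r$ be the dimension of the linear span of $\{P_\theta^M\}$. Then $1\le\kappa_\pi<\infty$ for every finitely supported $\pi$, and
\[
 \kappa(M)\le\min\{r,\dim\cH\}\le\min\{|\Theta|,|\sZ|,\dim\cH\}.
\]
\end{prop}

\begin{proof}
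Cauchy--Schwarz gives $\kappa_\pi\ge1$. The finite Gram matrix with entries $\sqrt{\pi_\theta\pi_{\theta'}}\int p_\theta p_{\theta'}/p_\pi\,d\mu$ has trace $\kappa_\pi$ and rank at most $r$. Its norm is at most one, because $(\sum_\theta x_\theta\sqrt{\pi_\theta}\,p_\theta)^2\le p_\pi\sum_\theta x_\theta^2p_\theta$. Hence $\kappa_\pi$ is finite and at most $r$. Finally $\kappa_\pi\le\int\max_{\pi_\theta>0}p_\theta\,d\mu\le\dim\cH$, since $P^M_\theta(C)\le\Tr M(C)$ for all $\theta$ and $C$.
\end{proof}

\section{Approximate sufficiency and approximate factorization}\label{sec:factor}

\subsection{A sufficient condition}

The direct half of the factorization theorem carries over with no loss. The kernel is the one used in \cite[Theorem 4.1]{Lahiry}.

\begin{prop}\label{prop:direct}
For every POVM $M$, we have $\eps(M)\le\Delta(M)\le\Gamma(M)$.
\end{prop}

\begin{proof}
Given $\tau$ and $N$, put $K(z,C)=\Tr[\tau_zN(C)]$. Then $KP^M_\theta$ is the law of $N$ in the state $\int\tau_z\,P_\theta^M(dz)$, which proves the second inequality.

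For the first, let $E$ be the support projection of $(\sum c_\theta\rho_\theta)_+$ and let $\eta>\Delta(M)$. Simulating the POVM $(E,I-E)$ gives $f:\sZ\to[0,1]$ with $|\Tr\rho_\theta E-\int fp_\theta\,d\mu|\le\eta$ for all $\theta$. Hence
\[
 \Tr\Bigl(\sum c_\theta\rho_\theta\Bigr)_+\le\int f\sum c_\theta p_\theta\,d\mu+\eta\le\int\Bigl(\sum c_\theta p_\theta\Bigr)_+d\mu+\eta. \qedhere
\]
\end{proof}

\begin{remark}[Commuting models]
If the states commute, then $\Gamma(M)=\Delta(M)$ for every $M$: simulate the measurement in a common eigenbasis and prepare the resulting basis vector. Any gap between the two quantities is therefore a quantum effect.
\end{remark}

\subsection{Necessary conditions and the converse}

\begin{theorem}[Approximate factorization theorem]\label{thm:main}
For every quantum experiment $\cQ$ and every POVM $M$, there is a measurable family of states $\tau_z$, independent of $\theta$, such that
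\begin{equation}\label{eq:main}
 \sup_{\theta\in\Theta}T\Bigl(\rho_\theta,\int\tau_z\,P^M_\theta(dz)\Bigr)
 \le5\sqrt{\eps(M)\,\{2+\log\kappa(M)\}} .
\end{equation}
In particular \eqref{eq:intro} holds. If $\sZ$ is countable and the effects $M(\{z\})=\Pi_z$ are nonzero projections commuting with every $\rho_\theta$, then each $\tau_z$ can be chosen supported on the range of $\Pi_z$.
\end{theorem}

By our convention the right side of \eqref{eq:main} is zero whenever $\eps(M)=0$.

The proof takes for $\tau_z$ a conditional state, given the outcome $z$, of a random mixture $Y$ of the $\rho_\theta$. Testing a random half of the components of $Y$ against the other half is a single binary problem. Solving it almost optimally shows that the conditional states barely move when a typical component is rescaled. For a Poisson mixture, a typical component has the law of a fresh one added to the mixture. One can therefore add a fresh $\rho_\theta$, and increase its weight until it is comparable to the total mass of $Y$, with little change in the conditional states.

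The next necessary condition involves only the states.

\begin{theorem}[Commutator obstruction]\label{thm:commutator}
For every POVM $M$ and all $\theta,\theta'\in\Theta$,
\[
 \|[\rho_\theta,\rho_{\theta'}]\|_1^2\le192\,\eps(M)\le192\,\Delta(M).
\]
\end{theorem}

\section{Symmetry: invariant models and approximate sufficiency}\label{sec:symmetry}

Let $g\mapsto U_g$ be a strongly continuous unitary representation of a compact group $G$ on $\cH$, with commutant $\cA_G$. A POVM is invariant if its effects lie in $\cA_G$. Put
\[
 \bar\rho_\theta:=\int_GU_g\rho_\theta U_g^\dagger\,dg\in\cA_G,
 \qquad
 \overline\cQ:=\{\bar\rho_\theta:\theta\in\Theta\}.
\]
For an invariant $M$, define $\Delta_G(M)$ as $\Delta(M)$, but with $N$ restricted to invariant POVMs. An invariant POVM has the same law under $\rho_\theta$ and $\bar\rho_\theta$. Conversely, the law of any POVM under $\bar\rho_\theta$ is the law of its group average under $\rho_\theta$. Hence $\Delta_G(M)$ is the unrestricted deficiency of $M$ in the model $\overline\cQ$, and Section~\ref{sec:factor} applies.

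Let $\{\Pi_z:z\in\sZ\}$ be a finite or countable family of nonzero central projections of $\cA_G$ with sum $I$, and let $M^\star$ be the corresponding block-label measurement. The $\Pi_z$ commute with $\bar\rho_\theta$, so
\[
 \bar\rho_\theta=\bigoplus_zp_\theta(z)\,\tau_{\theta,z}
\]
for some states $\tau_{\theta,z}$ on $\cH_z=\Pi_z\cH$.

\begin{theorem}[Approximate invariant factorization theorem]\label{thm:invariant}
There are states $\tau_z$ on $\cH_z$, independent of $\theta$, such that
\[
 \Delta_G(M^\star)\le\sup_\theta\sum_zp_\theta(z)\,T(\tau_{\theta,z},\tau_z)
 \le5\sqrt{\Delta_G(M^\star)\,\{2+\log\kappa(M^\star)\}},
\]
and $\kappa(M^\star)\le|\sZ|$.
\end{theorem}

\begin{proof}
For block-supported $\tau_z$, the sum equals $T(\bar\rho_\theta,\bigoplus_zp_\theta(z)\tau_z)$. Apply Theorem~\ref{thm:main} and Propositions~\ref{prop:kappa} and~\ref{prop:direct} to $\overline\cQ$.
\end{proof}

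\begin{corollary}[Exact characterization]\label{cor:exact}
Relative to the class of invariant POVMs, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item An invariant POVM $M$ is sufficient if and only if $\bar\rho_\theta=\int\tau_z\,P_\theta^M(dz)$ for all $\theta$ and some parameter-free states $\tau_z$.
\item The block-label measurement $M^\star$ is sufficient if and only if \eqref{eq:block} holds.
\item A sufficient measurement exists if and only if the states $\bar\rho_\theta$ commute.
\end{enumerate}
\end{corollary}

\begin{proof}
Sufficiency gives $\Delta_G=0$, so the three conditions are necessary by Theorems~\ref{thm:main}, \ref{thm:invariant} and~\ref{thm:commutator}. A factorization gives exact kernels, as in Proposition~\ref{prop:direct}.

Suppose that the compact operators $\bar\rho_\theta$ commute. Then $\cH$ is the orthogonal sum of their maximal joint eigenspaces. These are preserved by every $U_g$, and all but the common kernel are finite dimensional. Their projections $\Pi_z$ form an invariant POVM that satisfies (i), with $\tau_z=\Pi_z/\Tr\Pi_z$ and an arbitrary state for the common kernel.
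\end{proof}

\section{Sharpness and asymptotic sufficiency}\label{sec:sharp}

\subsection{Construction of the experiments}

The examples consist of a classical sample of random size and a quantum register. Any one measurement of the register can be simulated from one observation, whereas the register itself cannot be prepared from the whole sample.

For $n\ge2$, let $\gamma_1,\dots,\gamma_n$ be anticommuting self-adjoint unitaries on $\C^D$, where $D=2^{\lceil n/2\rceil}$. For $a\in\R^n$ write $\gamma(a)=\sum_ja_j\gamma_j$. Then
\[
 \gamma(a)^2=\|a\|^2I,\qquad\Tr\gamma(a)=0,\qquad\Tr[\gamma(a)\gamma(b)]=D\langle a,b\rangle .
\]
Fix a finite set $\Theta$, unit vectors $e_\theta\in\R^n$, a number $u\in(0,1]$, an integer $m\ge1$, and distributions $\nu_\theta$ on a finite set. Under $\theta$, let $S_1,\dots,S_m$ be independent with law $\nu_\theta$. Let $J$ be independent of them and uniform on $\{0,\dots,m-1\}$. For each $j$ choose a sufficient statistic $t_j$ of $(S_1,\dots,S_j)$, and let $p_\theta$ be the law of
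\[
 Z:=\bigl(J,\,t_J(S_1,\dots,S_J)\bigr).
\]
With $\sZ$ the set of values of $Z$, define
\begin{equation}\label{eq:model}
 \sigma_\theta:=\frac1D\Bigl(I+\frac u4\gamma(e_\theta)\Bigr),
 \qquad
 \rho_\theta:=\bigoplus_{z\in\sZ}p_\theta(z)\,\sigma_\theta .
\end{equation}
Let $M^\star$ measure the label $z$. The torus that multiplies each block by its own phase fixes every $\rho_\theta$, and the block projections are central in its commutant. So \eqref{eq:model} is an invariant model as in Section~\ref{sec:symmetry}, and $\Delta_G(M^\star)=\Delta(M^\star)$.

\begin{lemma}\label{lem:construction}
Suppose that a measurable function $F(a,s)$ with values in $[-2,2]$ satisfies
\begin{equation}\label{eq:estimator}
 \bigl|\E_\theta F(a,S_1)-u\langle a,e_\theta\rangle\bigr|\le\eta,
 \qquad \theta\in\Theta,\quad\|a\|\le1 .
\end{equation}
Put $r:=\E\,\|\E[e_\theta\mid S_1,\dots,S_m]\|$, computed under the uniform prior on $\Theta$. Then, in the model \eqref{eq:model},
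\[
 \Delta(M^\star)\le\frac1m+\eta,
 \qquad
 \inf_N\Gamma(N)\ge\frac u8-\frac r2-\eta .
\]
\end{lemma}

\subsection{The optimal modulus}

Let $\omega(\eps,k)$ be the supremum of $\Gamma(M)$ over all pairs $(\cQ,M)$ with $\Delta(M)\le\eps$ and $\kappa(M)\le k$.

\begin{theorem}[Sharpness of the factorization theorem]\label{thm:sharp}
For all $\eps\in(0,1]$ and $k\ge2$,
\[
 \tfrac1{40}\min\bigl\{1,\sqrt{\eps\log k}\bigr\}\le\omega(\eps,k)\le\min\bigl\{1,10\sqrt{\eps\log k}\bigr\}.
\]
More precisely, some model of the form \eqref{eq:model} satisfies $|\Theta|\le600\,k^{1/3}/\eps$ and
\[
 \Delta(M^\star)\le\eps,\qquad\kappa(M^\star)\le k,\qquad
 \inf_N\Gamma(N)\ge\tfrac1{40}\min\bigl\{1,\sqrt{\eps\log k}\bigr\}.
\]
\end{theorem}

In particular, when $k\ge(600/\eps)^{3/2}$ the same two-sided bound holds with the constraint $|\Theta|\le k$ in place of $\kappa(M)\le k$. The Hilbert spaces in this theorem are very large. A second choice of the data in \eqref{eq:model} keeps the dimension under control.

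\begin{theorem}[Dependence on the dimension]\label{thm:dimension}
There are an absolute constant $C$ and models of the form \eqref{eq:model}, of arbitrarily large dimension $d$, such that
\[
 \Delta(M^\star)\le C\,\frac{(\log\log d)^2}{\log d},
 \qquad
 \inf_N\Gamma(N)\ge\frac1{20}.
\]
\end{theorem}

\begin{remark}[Identifiability]
Enlarge either example by the states $(1-t)\rho_{\theta_0}+t\Pi_z/D$, $z\in\sZ$, for a fixed $\theta_0$ and a small $t>0$. The block probabilities then span $\R^{\sZ}$. The deficiency grows by at most $t$, and no factorization error decreases. Thus even under \cite[Assumption 4.3]{Lahiry}, there is no bound on $\Gamma$ that depends on $\Delta$ alone and tends to zero with it.
\end{remark}

\subsection{Consequences for asymptotic sufficiency}

Following \cite{Lahiry}, a sequence of measurements $M_n$ on experiments $\cQ_n$ is asymptotically sufficient if $\Delta(M_n)\to0$. Asymptotic equivalence means that the Le Cam distance tends to zero.

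\begin{corollary}\label{cor:asymptotic}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\cQ_n$ is asymptotically equivalent to a sequence of classical experiments, then it has asymptotically sufficient measurements.
\item Let $\eps_n\in(0,1]$ and $k_n\ge2$. If $\eps_n\log k_n\to0$, then the bounds $\Delta(M_n)\le\eps_n$ and $\kappa(M_n)\le k_n$ imply that $\cQ_n$ and $\cE_{M_n}$ are asymptotically equivalent.
\item If $\eps_n\log k_n\not\to0$, there are pairs $(\cQ_n,M_n)$ obeying these two bounds for which $\cQ_n$ is not asymptotically equivalent to any sequence of classical experiments.
\end{enumerate}
\end{corollary}

\begin{proof}
Recall from Section~\ref{sec:prelim} that the distance from $\cQ_n$ to $\cE_{M_n}$ is $\Gamma(M_n)$, and that its distance to any classical experiment is at least $\frac12\inf_N\Gamma(N)$. Part (i) now follows from Proposition~\ref{prop:direct}, and parts (ii) and (iii) from Theorem~\ref{thm:sharp}.
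\end{proof}

\begin{remark}[Independent copies]
Consider $n$ copies of any family of states on $\C^d$, with or without group averaging. The outcome probabilities are homogeneous polynomials of degree $n$ in $d^2$ real variables, so Proposition~\ref{prop:kappa} gives $\kappa\le(n+1)^{d^2}$. For fixed $d$, a deficiency $o(1/\log n)$ therefore already implies asymptotic equivalence.
\end{remark}

\section{Discussion}\label{sec:discussion}

Simulating each measurement on a model and preparing its states are equivalent tasks when no error is allowed. With errors, passing from the first task to the second costs a square root and a logarithm, and Theorem~\ref{thm:sharp} shows that both costs occur together.

The modulus is determined here up to constants in terms of $\kappa$, and in terms of $|\Theta|$ once $|\Theta|\ge(600/\eps)^{3/2}$. We have not determined it for a fixed number of parameters as $\eps\to0$. In terms of the dimension, a factor $(\log\log d)^2$ separates Theorem~\ref{thm:dimension} from the upper bound. Finally, the proof uses optimal tests between mixtures of the states, or of their group averages. Classes such as local or separable measurements need not contain these tests and are not covered.

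\appendix

\section{Proof of the main theorems}\label{app:main}

\subsection{Finite experiments}

Call a pair $(\cQ,M)$ \emph{finite} if $\Theta$, $\sZ$ and $\dim\cH$ are finite, $\sum_\theta\rho_\theta$ is invertible, and every effect $M_z=M(\{z\})$ is nonzero. Fix such a pair and write $\eps=\eps(M)$. Lower-case letters denote the outcome weights of the corresponding operators, so that $a_z=\Tr[AM_z]$, $x_z=\Tr[XM_z]$, and so on.

For $A>0$ put
\[
 \Phi(A):=\Tr[A\log A]-\sum_za_z\log a_z .
\]
Since $\sum_zx_z=\Tr X$, the derivative of $\Phi$ at $B>0$ in a self-adjoint direction $X$ is $\Tr[X\log B]-\sum_zx_z\log b_z$. The first-order Taylor remainder of $\Phi$ is therefore
\begin{equation}\label{eq:bregman}
 \Lambda(A\|B):=\Phi(A)-\Phi(B)-\Phi'(B)[A-B]
 =\Tr[A(\log A-\log B)]-\sum_za_z\log\frac{a_z}{b_z}.
\end{equation}
The second derivative of $\Phi$ at $B$ is the quadratic form
\begin{equation}\label{eq:q}
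 q_B(X):=\int_0^\infty\Tr[X(B+s)^{-1}X(B+s)^{-1}]\,ds-\sum_z\frac{x_z^2}{b_z}.
\end{equation}
The first lemma bounds this form by the testing deficiency.

\begin{lemma}\label{lem:hessian}
If $B>0$ and $X\ge0$, then $q_B(X)\ge0$. If moreover $X=\sum_\theta\alpha_\theta\rho_\theta$ and $B=\sum_\theta\beta_\theta\rho_\theta$ with $0\le\alpha_\theta\le\beta_\theta$, then $q_B(X)\le\eps\Tr B$.
\end{lemma}

Let $\beta(t)=\frac\pi2(\cosh\pi t+1)^{-1}$, which is a probability density on $\R$. For $A>0$ define the conditional states
\begin{equation}\label{eq:tau}
 \tau_A(z):=\frac1{a_z}\int_{\R}A^{(1-it)/2}M_zA^{(1+it)/2}\,\beta(t)\,dt .
\end{equation}
They are density operators, and
\begin{equation}\label{eq:reconstruct}
 \sum_za_z\,\tau_A(z)=A .
\end{equation}

\begin{lemma}\label{lem:conditional}
For all $A,B>0$,
\[
 \sum_za_z\,T\bigl(\tau_A(z),\tau_B(z)\bigr)^2\le\Lambda(A\|B).
\]
\end{lemma}

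These lemmas give the factorization theorem on average over a prior.

\begin{prop}\label{prop:bayes}
Let $(\cQ,M)$ be finite and let $\pi$ be a prior of full support. There is a linear combination $Y>0$ of the $\rho_\theta$, with positive coefficients, such that
\[
 \sum_\theta\pi_\theta\,T\Bigl(\rho_\theta,\sum_zp_\theta(z)\tau_Y(z)\Bigr)\le5\sqrt{\eps\,(2+\log\kappa_\pi)} .
\]
\end{prop}

\begin{proof}
Write $\kappa=\kappa_\pi\ge1$ and set
\[
 v:=1/\kappa,\qquad W:=e^2\kappa,\qquad\chi(w):=\min\{\kappa w,1\}.
\]
Let $\{(w_i,\theta_i)\}$ be a Poisson process on $(0,W]\times\Theta$ with the $\sigma$-finite intensity $w^{-2}\chi(w)\,dw\otimes\pi$. Define
\[
 Y:=\sum_\theta\pi_\theta\rho_\theta+\sum_iw_i\rho_{\theta_i}.
\]
Its expected trace is
\[
 L:=\E\Tr Y=1+\int_0^W\frac{\chi(w)}w\,dw=4+2\log\kappa .
\]
Thus $Y$ is almost surely finite. Also $Y>0$ and $y_z\ge p_\pi(z)$.

\medskip\noindent\textbf{Step 1: random halves.}
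Fix a realization and a finite set $\mathcal I$ of its points. Let $\zeta_i$ be independent and uniform on $\{0,1\}$, and put $X=\sum_{i\in\mathcal I}\zeta_iw_i\rho_{\theta_i}$. Since $q_Y$ is a quadratic form,
\[
 \E_\zeta\,q_Y(X)=q_Y(\E_\zeta X)+\frac14\sum_{i\in\mathcal I}w_i^2q_Y(\rho_{\theta_i}).
\]
By Lemma~\ref{lem:hessian}, the left side is at most $\eps\Tr Y$ and all terms on the right are nonnegative. Letting $\mathcal I$ increase gives
\begin{equation}\label{eq:halves}
 \sum_iw_i^2q_Y(\rho_{\theta_i})\le4\eps\Tr Y .
\end{equation}

\noindent\textbf{Step 2: a fresh parameter.}
The Mecke equation \cite[Theorem 4.1]{LP} states that a Poisson process $\Xi$ with $\sigma$-finite intensity $\lambda$ satisfies $\E\sum_{x\in\Xi}f(x,\Xi)=\int\E f(x,\Xi+\delta_x)\,\lambda(dx)$ for all measurable $f\ge0$. From now on let $\theta\sim\pi$ be independent of $Y$, and put
\[
 Y_w:=Y+w\rho_\theta,\qquad\psi(w):=\Phi(Y_w).
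\]
Then $\psi''(w)=q_{Y_w}(\rho_\theta)\ge0$. Taking expectations in \eqref{eq:halves} and applying the Mecke equation yields
\begin{equation}\label{eq:mecke}
 \E\int_0^W\chi(w)\,\psi''(w)\,dw\le4\eps L .
\end{equation}

\noindent\textbf{Step 3: the conditional states.}
By \eqref{eq:bregman} and Taylor's formula at $v$,
\[
 \Lambda(Y_W\|Y_v)=\int_v^W(W-w)\psi''(w)\,dw,
 \qquad
 \Lambda(Y\|Y_v)=\int_0^vw\,\psi''(w)\,dw .
\]
Put
\[
 f_z:=p_\theta(z)+\frac{y_z}W,\qquad
 T_{1,z}:=T\bigl(\tau_{Y_W}(z),\tau_{Y_v}(z)\bigr),\qquad
 T_{2,z}:=T\bigl(\tau_Y(z),\tau_{Y_v}(z)\bigr).
\]
The outcome weights of $Y_W$ are $Wf_z$. Lemma~\ref{lem:conditional} gives
\[
 \sum_zf_zT_{1,z}^2\le\int_v^W\psi''(w)\,dw,
 \qquad
 \sum_z\kappa y_zT_{2,z}^2\le\int_0^v\kappa w\,\psi''(w)\,dw .
\]
The right sides add up to the integral in \eqref{eq:mecke}. Hence
\begin{equation}\label{eq:energy}
 \E\sum_z\bigl(f_zT_{1,z}^2+\kappa y_zT_{2,z}^2\bigr)\le4\eps L .
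\end{equation}

\noindent\textbf{Step 4: the factorization error.}
Applying \eqref{eq:reconstruct} to $Y_W$ and to $Y$ gives the identity
\[
 \rho_\theta-\sum_zp_\theta(z)\tau_Y(z)=\sum_zf_z\bigl\{\tau_{Y_W}(z)-\tau_Y(z)\bigr\}.
\]
So the error $e:=T(\rho_\theta,\sum_zp_\theta(z)\tau_Y(z))$ is at most $\sum_zf_z(T_{1,z}+T_{2,z})$. By Cauchy--Schwarz and \eqref{eq:energy},
\[
 (\E e)^2\le4\eps L\cdot\E\sum_z\Bigl(f_z+\frac{f_z^2}{\kappa y_z}\Bigr).
\]
We have $\E\sum_zf_z=1+L/W$. Since $y_z\ge p_\pi(z)$,
\[
 \E\sum_z\frac{f_z^2}{y_z}=\E\sum_z\frac{p_\theta(z)^2}{y_z}+\frac2W+\frac L{W^2}\le\kappa+\frac2W+\frac L{W^2}.
\]
Now $\kappa\ge1$, $L\le4\kappa$ and $W\ge7\kappa$, so
\[
 \E\sum_z\Bigl(f_z+\frac{f_z^2}{\kappa y_z}\Bigr)\le2+\frac47+\frac27+\frac4{49}<3 .
\]
Thus $(\E e)^2\le12\eps L=24\eps(2+\log\kappa)$. For some realization of $Y$, the average of $e$ over $\theta$ is at most $\E e$.
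\end{proof}

\subsection{General experiments}

A finite part of any experiment can be approximated by finite pairs.

\begin{lemma}\label{lem:approx}
Let $(\cQ,M)$ be arbitrary and let $\pi$ have finite support $\Theta_0$. There are finite pairs $(\{\rho_\theta^j:\theta\in\Theta_0\},M^j)$ on subspaces of $\cH$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The outcomes of $M^j$ are disjoint measurable sets $C\subset\sZ$ with $\mu(C)>0$. Let $p^j_\theta$ equal $\Tr[\rho_\theta^jM^j_C]/\mu(C)$ on each $C$, and zero elsewhere. Then $\rho_\theta^j\to\rho_\theta$ in trace norm and $p^j_\theta\to p_\theta$ in $L^1(\mu)$.
\item $\limsup_j\eps(M^j)\le\eps(M)$, and the value of $\kappa_\pi$ for the $j$th pair converges to its value for $(\cQ,M)$.
\item Under the additional hypothesis in Theorem~\ref{thm:main}, the outcomes are singletons $\{z\}$, and $M^j_{\{z\}}$ is a subprojection of $\Pi_z$ commuting with every $\rho^j_\theta$.
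\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b$ be the right side of \eqref{eq:main}. Let $\cR$ be the set of positive linear maps $R:L^1(\mu)\to\mathcal T_1(\cH)$ with $\Tr Rf\le\int f\,d\mu$ for all $f\ge0$. Regard $\mathcal T_1(\cH)$ as the dual of the compact operators, and give $\cR$ the topology of pointwise weak$^*$ convergence. The maps in $\cR$ are uniformly bounded. The defining conditions are closed, because the trace is weak$^*$ lower semicontinuous on positive operators. Hence $\cR$ is compact and convex. The functions
\[
 e_\theta(R):=\Tr(\rho_\theta-Rp_\theta)_+=\sup\bigl\{\Tr[E(\rho_\theta-Rp_\theta)]:0\le E\le I,\ E\text{ of finite rank}\bigr\}
\]
are convex and lower semicontinuous, with values in $[0,1]$.

Fix a finitely supported prior $\pi$. Apply Proposition~\ref{prop:bayes} to the pairs of Lemma~\ref{lem:approx}, and call the resulting states $\tau^j_C$. The maps $R_jf=\sum_C\tau^j_C\int_Cf\,d\mu$ belong to $\cR$, and
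\[
 e_\theta(R_j)\le T(\rho^j_\theta,R_jp^j_\theta)+\|\rho_\theta-\rho^j_\theta\|_1+\|p_\theta-p^j_\theta\|_{L^1(\mu)} .
\]
Since $\kappa_\pi$ is finite, letting $j\to\infty$ gives
\[
 \inf_{R\in\cR}\sum_\theta\pi_\theta e_\theta(R)\le5\sqrt{\eps(M)(2+\log\kappa_\pi)}\le b .
\]
This includes the case $\eps(M)=0$, $\kappa(M)=\infty$.

The function $\sum_\theta\pi_\theta e_\theta(R)$ is affine in $\pi$, and convex and lower semicontinuous on the compact convex set $\cR$. By Fan's minimax theorem \cite{Fan}, the minimum over $R$ and the supremum over $\pi$ can be exchanged. So there is $R\in\cR$ with $e_\theta(R)\le b$ for every $\theta$.

By the Dunford--Pettis theorem \cite[Chapter III]{DU}, a bounded operator from $L^1(\mu)$ to a separable dual space has a bounded Bochner density. Thus $Rf=\int f(z)\tau_z^0\,\mu(dz)$. After a change on a null set, $\tau^0_z\ge0$ and $\Tr\tau^0_z\le1$ for all $z$. Fix a state $\sigma$ and put $\tau_z=\tau_z^0+(1-\Tr\tau^0_z)\sigma$. Then $\int\tau_zP^M_\theta(dz)\ge Rp_\theta$, whence
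\[
 T\Bigl(\rho_\theta,\int\tau_z\,P^M_\theta(dz)\Bigr)=\Tr\Bigl(\rho_\theta-\int\tau_z\,P^M_\theta(dz)\Bigr)_+\le e_\theta(R)\le b .
\]

For the last assertion, replace $\cR$ by the closed convex subset on which $R1_{\{z\}}$ is supported on the range of $\Pi_z$ for every $z$. By Lemma~\ref{lem:approx}(iii), the operator $Y$ of Proposition~\ref{prop:bayes} commutes with $M^j_{\{z\}}$. So \eqref{eq:tau} is a multiple of $M^j_{\{z\}}Y$, and $R_j$ belongs to this subset. The argument above now applies, with $\sigma$ replaced by a state $\sigma_z$ on the range of $\Pi_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:commutator}]
By Lemma~\ref{lem:approx} it is enough to treat a finite pair with two states $\rho,\sigma$. Put $B=\rho+\sigma$ and work in an eigenbasis of $B$, with eigenvalues $\lambda_i>0$. Lemma~\ref{lem:hessian} gives $q_B(\rho)\le2\eps$.

We bound the second term of \eqref{eq:q} as in \cite{BC}. Let $H$ be the self-adjoint solution of $HB+BH=2\rho$. Then $\Tr[\rho M_z]=\operatorname{Re}\Tr[M_zHB]$, and Cauchy--Schwarz gives $(\Tr[\rho M_z])^2\le b_z\Tr[M_zHBH]$. Hence
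\[
 \sum_z\frac{(\Tr[\rho M_z])^2}{b_z}\le\Tr[BH^2]=\sum_{i,j}\frac{2|\rho_{ij}|^2}{\lambda_i+\lambda_j}.
\]
For the first term, write $c=(\lambda_i+\lambda_j)/2$ and $h=(\lambda_i-\lambda_j)/2$. The coefficient of $|\rho_{ij}|^2$ is
\[
 \int_0^\infty\frac{ds}{(c+s)^2-h^2}\ge\frac1c+\frac{h^2}{3c^3}
 =\frac2{\lambda_i+\lambda_j}+\frac23\,\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i+\lambda_j)^3}.
\]
The commutator $C=[\sigma,\rho]=[B,\rho]$ has entries $(\lambda_i-\lambda_j)\rho_{ij}$. Therefore $\sum_{i,j}|C_{ij}|^2(\lambda_i+\lambda_j)^{-3}\le3\eps$. Choose a unitary $U$ with $\|C\|_1=\Tr[UC]$. By Cauchy--Schwarz and $(x+y)^3\le4(x^3+y^3)$,
\[
 \|C\|_1^2\le3\eps\sum_{i,j}|U_{ji}|^2(\lambda_i+\lambda_j)^3\le24\,\eps\Tr B^3\le192\,\eps. \qedhere
\]
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound follows from \eqref{eq:intro}, because $\Gamma\le1$ and $2+\log k\le4\log k$ for $k\ge2$.

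For the lower bound, set
\[
 m:=\lceil1/\eps\rceil\le\frac2\eps,\qquad
 u^2:=\min\Bigl\{\frac14,\frac{\log k}{3m}\Bigr\},\qquad
 n:=\bigl\lceil64\,u^{-2}e^{mu^2}\bigr\rceil .
\]
Since $u^{-2}\le9/\eps$ and $e^{mu^2}\le k^{1/3}$, we have $n\le600k^{1/3}/\eps$. Let $\Theta=\{1,\dots,n\}$, let $e_\theta$ be the standard basis of $\R^n$, let each $t_j$ be the identity, and put
\[
 \nu_\theta(s):=2^{-n}(1+us_\theta),\qquad s\in\{-1,1\}^n .
\]
Define
\[
 F(a,s):=\operatorname{Im}\prod_{j=1}^n(1+ia_js_j).
\]
Then $|F(a,s)|\le e^{\|a\|^2/2}<2$ for $\|a\|\le1$. The coordinates of $S_1$ are independent, so $\E_\theta F(a,S_1)=ua_\theta$. Thus \eqref{eq:estimator} holds with $\eta=0$.

Let $\E_0$ denote expectation when all signs are independent and uniform. The likelihood ratio of the first $j$ observations is $\ell_{\theta,j}=\prod_{t\le j}(1+uS_{t,\theta})$. Bayes' formula and Jensen's inequality give
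\[
 r=\frac1n\,\E_0\Bigl(\sum_\theta\ell_{\theta,m}^2\Bigr)^{1/2}\le\sqrt{\frac{(1+u^2)^m}n}\le\frac u8 .
\]
By Lemma~\ref{lem:construction}, $\Delta(M^\star)\le1/m\le\eps$ and
\[
 \inf_N\Gamma(N)\ge\frac u{16}\ge\frac1{16}\min\Bigl\{\frac12,\sqrt{\frac{\eps\log k}6}\Bigr\}\ge\frac1{40}\min\bigl\{1,\sqrt{\eps\log k}\bigr\}.
\]

It remains to bound $\kappa(M^\star)$. For any prior, convexity of $x\mapsto1/x$ gives
\[
 \kappa_\pi=\frac1m\sum_{j=0}^{m-1}\E_0\frac{\sum_\theta\pi_\theta\ell_{\theta,j}^2}{\sum_\theta\pi_\theta\ell_{\theta,j}}
 \le\frac1m\sum_{j=0}^{m-1}\sum_{\theta,\theta'}\pi_\theta\pi_{\theta'}\,\E_0\frac{\ell_{\theta,j}^2}{\ell_{\theta',j}} .
\]
The last expectation is $1$ if $\theta=\theta'$, and $\{(1+u^2)/(1-u^2)\}^j$ otherwise. Since $u^2\le1/4$, both are at most $e^{3mu^2}\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
Let $n$ be large. Take $\Theta=\{-1,1\}^n$, $e_\theta=\theta/\sqrt n$ and $u=1$, and set
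\[
 A:=\sqrt{2\log n},\qquad v:=A/\sqrt n,\qquad m:=\Bigl\lfloor\frac n{256\log n}\Bigr\rfloor .
\]
Under $\nu_\theta$, let the coordinates of $s\in\{-1,1\}^n$ be independent with means $v\theta_j$. The statistic $t_j=S_1+\dots+S_j$ is sufficient.

For $\|a\|\le1$, the variable $V=\langle a,S_1\rangle/A$ has mean $\langle a,e_\theta\rangle\in[-1,1]$. By Hoeffding's inequality, it deviates from its mean by more than $t$ with probability at most $2e^{-A^2t^2/2}$. Let $F(a,S_1)$ be the point of $[-2,2]$ nearest to $V$. Its bias is at most
\[
 \E_\theta\bigl(|V-\E_\theta V|-1\bigr)_+\le\int_1^\infty2e^{-A^2t^2/2}\,dt\le\frac2{A^2}e^{-A^2/2}\le\frac1n .
\]
So \eqref{eq:estimator} holds with $\eta=1/n$.

Under the uniform prior, the posterior of $\theta_j$ depends only on the $j$th coordinates of the sample. A sign with mean $x$ has relative entropy between $x^2/2$ and $x^2$ from a uniform sign. The mutual information of $\theta_j$ and the sample therefore satisfies
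\[
 \tfrac12\,\E\bigl(\E[\theta_j\mid S_1,\dots,S_m]\bigr)^2\le I(\theta_j;S_1,\dots,S_m)\le mv^2 .
\]
Averaging over $j$ gives $r^2\le2mv^2\le1/64$. For large $n$, Lemma~\ref{lem:construction} yields
\[
 \Delta(M^\star)\le\frac{513\log n}n,
 \qquad
 \inf_N\Gamma(N)\ge\frac1{16}-\frac1n\ge\frac1{20}.
\]
The label $Z$ takes at most $m^{n+1}$ values. Hence $d=2^{\lceil n/2\rceil}|\sZ|$ satisfies $n/3\le\log d\le2n\log n$, and
\[
 \frac{\log n}n\le\frac{2(\log n)^2}{\log d}\le\frac{2\{\log(3\log d)\}^2}{\log d}. \qedhere
\]
\end{proof}

\section{Proof of technical lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hessian}]
Let $n_+(H)$ be the number of positive eigenvalues of a self-adjoint matrix $H$. Since $\Tr H_+=\int_0^\infty n_+(H-s)\,ds$, a change of variable gives, for $t>0$,
\[
 \Tr(X-tB)_+=t\int_0^\infty n_+\bigl(X-t(B+s)\bigr)\,ds .
\]
By Sylvester's law of inertia, the integrand is the number of eigenvalues of the positive semidefinite matrix $X_s=(B+s)^{-1/2}X(B+s)^{-1/2}$ that exceed $t$. Tonelli's theorem gives
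\[
 2\int_0^\infty\Tr(X-tB)_+\,dt=\int_0^\infty\Tr X_s^2\,ds .
\]
Likewise $2\int_0^\infty(x_z-tb_z)_+\,dt=x_z^2/b_z$. Consequently
\[
 q_B(X)=2\int_0^\infty g(t)\,dt,
 \qquad
 g(t):=\Tr(X-tB)_+-\sum_z(x_z-tb_z)_+ .
\]
The sum in $g(t)$ equals $\Tr[E(X-tB)]$ for the effect $E=\sum_{z:\,x_z>tb_z}M_z$. Hence $g\ge0$, which is the first assertion.

Under the additional hypothesis, $X\le B$, so $g(t)=0$ for $t\ge1$. For $0\le t\le1$, the definition of $\eps$ gives
\[
 g(t)\le\eps\sum_\theta|\alpha_\theta-t\beta_\theta|\le\eps\Bigl\{(1-t)\sum_\theta\alpha_\theta+t\sum_\theta(\beta_\theta-\alpha_\theta)\Bigr\}.
\]
Integration yields $q_B(X)\le\eps\sum_\theta\beta_\theta=\eps\Tr B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conditional}]
Put $\xi_A(z,t):=M_z^{1/2}(A/a_z)^{(1+it)/2}$. Then $\|\xi_A(z,t)\|_2=1$ and $\tau_A(z)=\int\xi_A^\dagger\xi_A\,\beta(t)\,dt$. For matrices of Hilbert--Schmidt norm one, $\|\xi^\dagger\xi-\xi'^\dagger\xi'\|_1\le2\|\xi-\xi'\|_2$. By Jensen's inequality it is therefore enough to prove
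\begin{equation}\label{eq:vector}
 \int_{\R}\sum_za_z\,\|\xi_A(z,t)-\xi_B(z,t)\|_2^2\,\beta(t)\,dt\le\Lambda(A\|B).
\end{equation}

The entire function
\[
 \varphi(\zeta):=\sum_z(a_z/b_z)^{\zeta/2}\,\Tr\bigl[A^{1-\zeta/2}M_zB^{\zeta/2}\bigr]
\]
is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. It satisfies $\varphi(0)=\Tr A$ and, by \eqref{eq:bregman}, $\varphi'(0)=-\frac12\Lambda(A\|B)$. On the left boundary, cyclicity of the trace and Cauchy--Schwarz give
\[
 |\varphi(it)|\le\Bigl(\sum_z\|M_z^{1/2}A^{1/2}\|_2^2\Bigr)^{1/2}\Bigl(\sum_z\|M_z^{1/2}B^{it/2}A^{(1-it)/2}\|_2^2\Bigr)^{1/2}=\Tr A .
\]
On the right boundary, $\varphi(1+it)=\sum_za_z\Tr[\xi_A(z,t)^\dagger\xi_B(z,t)]$. Thus the bounded harmonic function $h=\Tr A-\operatorname{Re}\varphi$ satisfies
\[
 h(0)=0,\qquad h(it)\ge0,\qquad h(1+it)=\frac12\sum_za_z\|\xi_A(z,t)-\xi_B(z,t)\|_2^2 .
\]
In the Poisson formula for the strip \cite{Widder}, discard the nonnegative contribution of the left boundary. For $0<x<1$ this leaves
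\[
 h(x)\ge\int_{\R}\frac{\sin\pi x}{2(\cosh\pi t+\cos\pi x)}\,h(1+it)\,dt .
\]
Divide by $x$ and let $x\downarrow0$. The left side tends to $\frac12\Lambda(A\|B)$ and the kernel tends to $\beta(t)$. Fatou's lemma gives \eqref{eq:vector}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Choose finite-rank projections $E_j\uparrow I$, and increasing finite partitions $\cP_j$ that generate the $\sigma$-field of $\sZ$. For large $j$ and $\theta\in\Theta_0$, put $\rho^j_\theta=E_j\rho_\theta E_j/\Tr[\rho_\theta E_j]$. These states converge to $\rho_\theta$ in trace norm. Let $\cH^j$ be the support of $\sum_{\theta\in\Theta_0}\rho_\theta^j$. For $C\in\cP_j$ let $M_C^j$ be the compression of $M(C)$ to $\cH^j$, and discard the cells with $M^j_C=0$. This is a finite pair, and the remaining cells have positive measure. Moreover
\[
 \bigl\|p_\theta^j-\E_\mu[p_\theta\mid\cP_j]\bigr\|_{L^1(\mu)}=\sum_{C\in\cP_j}\bigl|\Tr[(\rho^j_\theta-\rho_\theta)M(C)]\bigr|\le\|\rho^j_\theta-\rho_\theta\|_1 .
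\]
Martingale convergence now proves (i).

The testing deficiency and $\kappa_\pi$ of the $j$th pair can be computed by integrating the step densities $p^j_\theta$ against $\mu$, since both integrands are positively homogeneous of degree one. Hence
\[
 \eps(M^j)\le\eps(M)+\max_{\theta\in\Theta_0}\bigl\{\|\rho_\theta^j-\rho_\theta\|_1+\|p^j_\theta-p_\theta\|_{L^1(\mu)}\bigr\}.
\]
The integrand of $\kappa_\pi$ is $\phi(x)=\sum_\theta\pi_\theta x_\theta^2/\sum_\theta\pi_\theta x_\theta$, evaluated at $x=(p_\theta)_{\theta\in\Theta_0}$. On the nonnegative orthant $\phi(x)\le\max_\theta x_\theta$. Its partial derivatives $\pi_\theta\{2x_\theta-\phi(x)\}/\sum_{\theta'}\pi_{\theta'}x_{\theta'}$ therefore lie between $-1/\min_{\Theta_0}\pi_\theta$ and $2$. So $\phi$ is Lipschitz, and (ii) follows from (i).

For (iii), build the $E_j$ from an orthonormal basis adapted to the blocks. Then $E_j$ commutes with every $\Pi_z$, and $E_j\Pi_z\ne0$ for only finitely many $z$. Choose $\cP_j$ so that these labels are singleton cells. Each $\Pi_z$ commutes with the $\rho_\theta^j$, and hence with the projection onto $\cH^j$. Its compression is thus a subprojection of $\Pi_z$ commuting with the $\rho^j_\theta$. All other cells are discarded.
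\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:construction}]
\textbf{One observation simulates one measurement.}
Let $N_0$ be a POVM on $\C^D$ and put $\lambda(\cdot)=\Tr N_0(\cdot)/D$. Let $a_j(y)$ be the density of $\Tr[\gamma_jN_0(\cdot)]/D$ with respect to $\lambda$. For each unit vector $b$ we have $\gamma(b)\le I$, so $\langle b,a(y)\rangle\le1$ almost everywhere. Using a countable dense set of $b$, we may assume $\|a(y)\|\le1$ everywhere. Also $\int a\,d\lambda=0$. The law of $N_0$ in the state $\sigma_\theta$ has $\lambda$-density $1+\frac u4\langle a(y),e_\theta\rangle$.

Since $|F|\le2$, the formula
\[
 K(s,dy):=\Bigl\{1+\frac14F(a(y),s)-\frac14\int F(a(y'),s)\,\lambda(dy')\Bigr\}\lambda(dy)
\]
defines a Markov kernel. By \eqref{eq:estimator}, the density of $K\nu_\theta$ differs from $1+\frac u4\langle a(y),e_\theta\rangle$ by at most $\eta/2$.

Now let $N$ be a POVM on the whole space. Let $N_z$ be its compression to the block $z$, and let $K_z$ be the kernel just constructed for $N_z$. Since $P^N_\theta=\sum_zp_\theta(z)\Tr[\sigma_\theta N_z(\cdot)]$,
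\begin{equation}\label{eq:simulate}
 \Bigl\|P^N_\theta-\sum_zp_\theta(z)\,K_z\nu_\theta\Bigr\|_{\TV}\le\eta,\qquad\theta\in\Theta .
\end{equation}

\noindent\textbf{The deficiency.}
Let $Q_{\theta,j}$ be the law obtained by applying $K_z$ to $S_{j+1}$, where $z=(j,t_j(S_1,\dots,S_j))$. The mixture in \eqref{eq:simulate} is $m^{-1}\sum_{j=0}^{m-1}Q_{\theta,j}$.

Given $Z$, sufficiency of $t_J$ allows us to regenerate $(J,S_1,\dots,S_J)$ without knowing $\theta$. If $J\ge1$, form $z=(J-1,t_{J-1}(S_1,\dots,S_{J-1}))$ and apply $K_z$ to $S_J$. If $J=0$, return a fixed outcome $y_0$. The output has law $m^{-1}(\delta_{y_0}+\sum_{j=0}^{m-2}Q_{\theta,j})$, which is within $1/m$ of that mixture. Hence $\Delta(M^\star)\le1/m+\eta$.

\medskip\noindent\textbf{The factorization error.}
Let $N$ be any POVM and let $\tau_y$ be any measurable family of states. Write $\tilde\gamma(a)=\bigoplus_z\gamma(a)$, and define $b(y)\in\R^n$ by $\langle a,b(y)\rangle=\Tr[\tau_y\tilde\gamma(a)]$. Then $\|b(y)\|\le1$. Pairing with the unitary $\tilde\gamma(e_\theta)$ gives
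\[
 2\,T\Bigl(\rho_\theta,\int\tau_y\,P^N_\theta(dy)\Bigr)\ge\frac u4-\int\langle e_\theta,b(y)\rangle\,P_\theta^N(dy).
\]
The mixture in \eqref{eq:simulate} can be generated exactly from $S_1,\dots,S_m$: draw $J$, compute $Z$, and apply $K_Z$ to $S_m$. Let $\tilde b(S_1,\dots,S_m)$ be the conditional mean of $b(y)$ under this procedure. It does not depend on $\theta$, and $\|\tilde b\|\le1$. By \eqref{eq:simulate}, the integral on the right is at most $\E_\theta\langle e_\theta,\tilde b\rangle+2\eta$. Under the uniform prior,
\[
 \E\langle e_\theta,\tilde b\rangle=\E\bigl\langle\E[e_\theta\mid S_1,\dots,S_m],\tilde b\bigr\rangle\le r .
\]
So the trace distance is at least $u/8-r/2-\eta$ for some $\theta$.
\end{proof}

\end{document}
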